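# On the Universality of Position Bias in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep causal attention concentrates its rollout on the first token. The known rates for this collapse deteriorate with the context length $N$, and exact formulas are available only when attention ignores content. We prove that content has a bounded total effect on the rollout. For arbitrary masks and additive positional encodings, the relative entropy between the rollout and its content-free counterpart is bounded independently of depth, context length and width. For pure attention with scores bounded by $\beta$, the bound is $e^{2\beta}/(2\beta)$, and this order is optimal.

Under the causal mask, we show that after $t$ layers token $i$ places mass at most $\binom{i-1}{j-1}j^{-(t-\tau)}$ on positions $j$ and beyond, where $\tau=O(e^{2\beta}/\beta)$. The rate, the binomial factor and the order of $\tau$ are all optimal. The results extend to multi-head residual networks and also determine the collapse depth for prefix, sliding-window and decay masks.

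## 1 Introduction

Transformers favor some positions of their input over others. A standard measure of this preference is attention rollout, the product of the attention matrices of all layers (Abnar & Zuidema, 2020). The main theorem of Wu et al. (2025, Theorem 4.1) states that causal rollout converges to the first token. The mass left on position $j$ after $t$ layers is at most $C(1-(j-1)\epsilon)^t$, where $\epsilon<1/N$ is a lower bound on the attention weights.

That estimate allows content to resist the mask in every layer. But the tokens that produce the scores are themselves being averaged, which suggests a question:

> *How far can content move the rollout away from the behavior prescribed by the mask and the positional encoding?*

We show that it can do so only by a bounded amount. A head can prefer one key to another only if the keys differ, and averaging different vectors reduces their norm. Without unbounded amplification, the total reduction is finite.

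**Table 1.** Earlier bounds and our results. Here $\lambda_s$ is the weight of the attention branch in layer $s$.

| Setting | Earlier result | This paper |
|---|---|---|
| Arbitrary masks and additive biases | — | Bounded divergence from the content-free chain (Theorem 4.1) |
| Causal mask | Rate $1-(j-1)\epsilon$ (Wu et al., 2025) | Exact rate $1/j$ (Theorem 4.2) |
| Causal mask with residuals | $\exp(-(j-1)\epsilon\sum_s\lambda_s)$ (Herasimchyk et al., 2026) | Exact decay $\prod_s(1-\lambda_s+\lambda_s/j)$ (Theorem 4.2) |
| Sliding window of width $w$ | Decay exponent exponentially small in $N/w$ (Wu et al., 2025) | Collapse at depth $\sim 2N/(w-1)$ (Theorem 4.4) |
| Decay mask with slope $m$ | Profile up to depth-dependent constants (Wu et al., 2025) | Mass at distance $t/(e^m-1)\pm O(\sqrt t)$ (Theorem 4.4) |

**Our contributions are the following.**

- We compare the rollout, in both directions, with a Markov chain determined by the architecture alone.
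- We give a sharp form of the causal collapse theorem, uniformly in the context length and under its original assumptions.
- We show that the worst-case collapse depth is $\Theta(\log N+e^{2\beta}/\beta)$ for the causal mask and $\Theta(N+e^{2\beta}/\beta)$ for sliding-window and decay masks. This identifies the score size at which content starts to change the collapse depth.

## 2 Related Work

**Position bias and attention rollout.** Besides Wu et al. (2025), the closest works are those of Herasimchyk et al. (2026) and Chowdhury (2026). The former add residual connections and prove that collapse occurs exactly when the total attention mixing diverges. We adopt their residual model. The latter computes the rollout of uniform causal attention in closed form, with leading term $\binom{i-1}{j-1}j^{-t}$. We show that this term also governs content-dependent attention.

Random-walk descriptions of receptive fields with fixed weights appear in Luo et al. (2016) and, for sliding windows, in Xiao (2025). Karagodin et al. (2024) and Duerinckx et al. (2026) study clustering and retrieval for normalized causal dynamics, which our results do not cover.

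**Averaging dynamics and changes of measure.** The feedback between token similarity and flat attention underlies the rank-collapse analysis of Dong et al. (2021). Using convex functions to sum the variances dissipated by averaging is a technique of Touri and Nedić (see Touri, 2011). The passage from a conditional quadratic bound to a power comparison of measures is modeled on Fefferman et al. (1991) and on the theory of BMO martingales (Kazamaki, 1994). We also use the moment argument of Khas'minskii (1959). We prove the versions we need. To our knowledge, their application to rollout and the resulting sharp bounds are new.

## 3 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Norms are Euclidean for vectors and spectral for matrices. Logarithms are natural unless a base is shown. A mask $\mathcal G$ gives each token a nonempty set of tokens it may attend to, and $\operatorname{softmax}_{\mathcal G}$ normalizes each row over that set.

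### 3.1 Masked Attention Mechanism

Let $X^{(s)}\in\mathbb R^{N\times d}$ be the input to layer $s$. Head $h\in[H]$ has a mask $\mathcal G$, an additive bias $D$ and weights $W_Q,W_K,W_V$, all of which may depend on $(s,h)$. Its attention matrix and its *content-free* attention matrix are

$$
A^{(s,h)}=\operatorname{softmax}_{\mathcal G}\big(X^{(s)}W_Q(X^{(s)}W_K)^\top+D\big),\qquad U^{(s,h)}=\operatorname{softmax}_{\mathcal G}(D).
$$

Token $i$ attends to $[i]$ under the causal mask, and to $[\max\{i,n_0\}]$ under the prefix mask with $n_0$ prefix tokens. Under the sliding-window mask of width $w\ge2$, it attends to $\{j\in[i]:i-j<w\}$.

### 3.2 Attention Update

We treat the skip connection as head $0$, with $A^{(s,0)}=U^{(s,0)}=I$ and $W_V^{(s,0)}=I$. For probability vectors $(\lambda_{s,h})_{h=0}^H$, the update is

$$
X^{(s+1)}=\sum_{h=0}^H\lambda_{s,h}A^{(s,h)}X^{(s)}W_V^{(s,h)}.
$$

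Put $\lambda_s=1-\lambda_{s,0}$ and $\sigma_t=\sum_{s<t}\lambda_s$. *Pure attention*, the model of Wu et al. (2025), is the case $H=1$, $\lambda_s=1$.

### 3.3 Relative Positional Encoding

The decay mask (Press et al., 2022) is the causal mask with $D_{ij}=-m(i-j)$, where $m>0$. RoPE (Su et al., 2024) rotates queries and keys and is not additive. We treat it in Section 4.4.

## 4 Main Results

The rollout after $t$ layers is

$$
P^{(t)}=B^{(t-1)}\cdots B^{(0)},\qquad B^{(s)}=\sum_h\lambda_{s,h}A^{(s,h)},\qquad P^{(0)}=I.
$$

Its rows are the endpoint distributions of a random path. Start at $z_t=i$. For $s=t-1,\dots,0$, draw a head $h_s$ from $(\lambda_{s,h})_h$, and then draw $z_s$ from row $z_{s+1}$ of $A^{(s,h_s)}$. Let $\mathbb P=\mathbb P_{i,t}$ be the law of the whole path, so that $\mathbb P(z_0=j)=P^{(t)}_{ij}$.

Replacing $A$ by $U$ defines the content-free law $\mathbb Q=\mathbb Q_{i,t}$. It depends only on the masks, biases and mixing weights.

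We make two assumptions.

- **A1.** All query and key matrices have norm at most $C$.
- **A2.** One of the following holds.
  - (a) The network is pure attention and $\|W_V^{(0)}\cdots W_V^{(t-1)}\|\le M$ for all $t\ge0$. In this case set $\Gamma=0$.
  - (b) $\Gamma:=\sum_{s,h}\lambda_{s,h}(\|W_V^{(s,h)}\|-1)_+<\infty$. In this case set $M=e^\Gamma$.

A1 and A2(a) are the assumptions of Wu et al. (2025). A2(b) is the multi-head form of the assumption of Herasimchyk et al. (2026). Let $R>0$ bound the row norms of $X^{(0)}$, and fix

$$
\beta\ge\max\{1,(CMR)^2\},\qquad K=\frac{e^{2\beta}}2\Big(\frac1\beta+\Gamma\Big).
$$

Every content score then lies in $[-\beta,\beta]$.

**Theorem 4.1.** *Assume A1–A2, with arbitrary masks and additive biases. For every token $i$ and depth $t$,*

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le K.
$$

*Moreover, with $\theta=4^{-7K}/(6\beta)$, every set $E$ of paths satisfies*

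$$
\mathbb P(E)\le2\,\mathbb Q(E)^{1/(7K)},\qquad \mathbb Q(E)\le3\,\mathbb P(E)^{\theta}.
$$

None of these constants involves $N$, $t$, $d$, $H$, the masks or the biases. Along any sequence of networks with bounded $\beta$ and $\Gamma$, a set of positions receives vanishing rollout mass if and only if it receives vanishing content-free mass. Whether and where the rollout collapses is therefore decided by the architecture.

### 4.1 Attention Masks: Exact Rates

The next result sharpens the main theorem of Wu et al. (2025). Define

$$
\rho_j(t)=\prod_{s<t}\Big(1-\lambda_s+\frac{\lambda_s}j\Big),\qquad \tau=\frac{40\,e^{2\beta}}{\beta}.
$$

**Theorem 4.2.** *Assume A1–A2, and let every attention head use the causal mask with $D=0$. For all $2\le j\le i\le N$ and $t\ge0$,*

$$
\sum_{k\ge j}P^{(t)}_{ik}\le e^\Gamma j^\tau\binom{i-1}{j-1}\rho_j(t).\tag{1}
$$

*If $\sigma_t\to\infty$, there are constants $\kappa_j\in(0,\infty)$, independent of $i$, such that*

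$$
\lim_{t\to\infty}\frac{P^{(t)}_{ij}}{\rho_j(t)}=\kappa_j\binom{i-1}{j-1}.\tag{2}
$$

Under the original assumptions, the right side of (1) is $\binom{i-1}{j-1}j^{-(t-\tau)}$. In particular,

$$
1-P^{(t)}_{i1}\le(i-1)\,2^{-(t-\tau)}.
$$

Thus the constant $\epsilon<1/N$ in the rate $1-(j-1)\epsilon$ is replaced by $1/j$. By (2), the rate and the binomial factor are exact for every admissible network and input. The weights and the input enter the bound only through a delay of $\tau$ layers.

Theorem 4.1 also locates the transition to collapse from both sides.

**Theorem 4.3.** *Assume A1–A2, and let every attention head use the prefix mask with $n_0\ge1$ prefix tokens and $D=0$. For $i>n_0$ and $L=\log(i/n_0)$,*

$$
\big|\mathbb P(z_0\le n_0)-\mathbf 1\{\sigma_t>L\}\big|\le2\exp\Big(-\frac{(\sqrt{\sigma_t}-\sqrt L)^2}{28K}\Big).
$$

The case $n_0=1$ is the causal mask.

### 4.2 Sliding Windows and Relative PEs: A Content-Free Speed

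Suppose that each head $h\in[H]$ uses, in all layers, either a sliding window of width $w_h$ with $D=0$ or a decay mask of slope $m_h$. Set $\mu_h=(w_h-1)/2$ or $\mu_h=1/(e^{m_h}-1)$, respectively. Let $\lambda_{s,h}=\lambda_s/H$ for $h\in[H]$, and put $\mu=H^{-1}\sum_h\mu_h$.

**Theorem 4.4.** *In this setting, assume A1–A2 and put $\zeta=i-\mu\sigma_t$. There are $c_1,c_2>0$, depending only on the widths and slopes, such that for all $x>0$,*

$$
\mathbb P\big(z_0\le\zeta-x\ \text{ or }\ z_0\ge\max\{2,\zeta+x\}\big)\le c_1\exp\Big(-\frac{c_2x^2}{K(\sigma_t+x)}\Big).
$$

The rollout therefore travels backward at speed $\mu$ until it reaches the first token. For the decay mask, Wu et al. (2025) obtained the distance $t/(e^m-1)$ as the maximizer of a comparison profile with depth-dependent constants. Theorem 4.4 shows that the actual mass concentrates there.

### 4.3 The Dependence on the Score Bound

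In this subsection we consider pure attention under A1 and A2(a), with a causal, sliding-window or decay mask and $N\ge2$.

**Proposition 4.5.** *Let $\beta\ge1$ and $T_\beta=\lfloor e^{2\beta-1}/(6\beta)\rfloor$. There are a network and an input with $d=1$ and $(CMR)^2=\beta$ such that $P^{(T_\beta)}_{i1}\le1/6$ for all $i\ge2$, and all later layers are content-free.*

For the causal mask with $i=2$ and $t=T_\beta$, this gives $\mathbb P(z_0=2)\ge5/6$ while $\mathbb Q(z_0=2)=2^{-T_\beta}$. Hence any valid delay in (1) is at least $T_\beta-1$. The relative entropy is at least $(5T_\beta/6-1)\log2$, and any exponent replacing $1/(7K)$ is at most $2/T_\beta$. All three of our bounds therefore have the optimal order as $\beta\to\infty$.

Let $T^*(N,\beta)$ be the least depth at which $\min_iP^{(t)}_{i1}\ge1/2$ for all networks and inputs with $(CMR)^2\le\beta$. Put $T_0=\log N$ for the causal mask and $T_0=N/\mu$ for the other two.

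**Corollary 4.6.** *With constants depending only on the width or slope,*

$$
T^*(N,\beta)=\Theta\big(T_0+e^{2\beta}/\beta\big).
$$

*If $N\to\infty$ and $\beta=\beta_N\ge1$, then $T^*/T_0\to1$ if and only if $e^{2\beta}/\beta=o(T_0)$.*

To leading order, the critical score size is $\frac12\log\log N$ for the causal mask and $\frac12\log N$ for the other two masks.

### 4.4 Why RoPE Is Different

Theorem 4.1 does not extend to RoPE. Take pure attention with $d=2$, identity weight matrices and a rotation angle $\vartheta\notin2\pi\mathbb Z$. Let every token equal $(r,0)$. The tokens never change, and the scores are $r^2\cos((i-j)\vartheta)$.

With a window of width $2$ and $i>t$, the distance $i-z_0$ is binomial with parameters $t$ and $1/(1+e^{r^2(1-\cos\vartheta)})$. The laws for $r=0$ and $r=1$ become mutually singular as $t\to\infty$. No common reference law can then satisfy Theorem 4.1 for both inputs. With RoPE, content can change the speed of the rollout even when all tokens coincide.

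## 5 Conclusion

With bounded weights and additive positional encodings, content changes the law of the rollout by a bounded amount at every depth and context length. This yields exact causal decay rates and optimal collapse depths.

The results are theoretical and concern rollout rather than gradients or retrieval accuracy. They do not cover layer normalization or MLP blocks. The constants are large when the scores are large, which Proposition 4.5 shows is unavoidable in the worst case. We do not claim that the reverse exponent $\theta$ is optimal.

## A Proof of Theorem 4.1

### A.1 Auxiliary results

We first normalize the network. Under A2(a), put $Y^{(s)}=P^{(s)}X^{(0)}/R$ and $\delta_s=0$. Then $X^{(s)}=RY^{(s)}W_V^{(0)}\cdots W_V^{(s-1)}$. Under A2(b), put

$$
\delta_s=\sum_h\lambda_{s,h}(\|W_V^{(s,h)}\|-1)_+,\qquad Y^{(s)}=\frac{X^{(s)}}{R\prod_{r<s}(1+\delta_r)}.
$$

Let $y_j^{(s)}$ denote the rows of $Y^{(s)}$, and let $\bar y_i^{(s,h)}=\sum_jA^{(s,h)}_{ij}y_j^{(s)}$. In both cases, induction and the triangle inequality give $\|y_j^{(s)}\|\le1$ and

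$$
\|y_i^{(s+1)}\|\le\sum_h\lambda_{s,h}\|\bar y_i^{(s,h)}\|+\delta_s.\tag{3}
$$

The matrix $X^{(s)}$ equals $Y^{(s)}$ times a matrix of norm at most $MR$. By A1 there are therefore vectors $u_i^{(s,h)}$ of norm at most $\beta$, with $u_i^{(s,0)}=0$, such that, as functions of $j$,

$$
A^{(s,h)}_{ij}\propto U^{(s,h)}_{ij}\exp\langle u_i^{(s,h)},y_j^{(s)}\rangle.\tag{4}
$$

We prove the comparison for stopped paths, since Appendix B needs that form. Given a set of *active* pairs $(i,s)$, stop the path at $z_{s+1}$ the first time that $(z_{s+1},s)$ is not active.

**Lemma A.1.** *Consider any mixing weights, stochastic matrices and vectors that satisfy (3)–(4) at every active pair $(i,s)$. Suppose that at these pairs $\|u_i^{(s,h)}\|\le b$, $\|y_i^{(s+1)}\|\le1$, and $\|y_j^{(s)}\|\le1$ whenever some $A_{ij}^{(s,h)}>0$. Put $K_b=\frac12e^{2b}(1/b+\sum_s\delta_s)$. Then the laws of the stopped path satisfy*

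$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le K_b,\qquad\mathbb P(E)\le2\,\mathbb Q(E)^{1/(7K_b)}.
$$

*Proof.* Expectations are taken under $\mathbb P$ unless indicated otherwise. Let $g(x)=e^x-1-x$. Its power series shows that $g(x)\le g(|x|)$ and that $g(x)/x^2$ increases for $x>0$.

**Step 1: a convex potential.** Define $F$ on $[0,1]$ by

$$
F(0)=0,\qquad F'(r^2)=\frac{g(b(1+r))}{(1+r)^2},
$$

and let $\phi(r)=F(r^2)$. Both functions are increasing and convex. Since $\phi'(r)\le e^{b(1+r)}/2$,

$$
0\le\phi\le\frac{e^{2b}}{2b},\qquad 0\le\phi'\le\frac{e^{2b}}2.
$$

For $y,\bar y$ in the unit ball, convexity of $F$ and the bound $\|y-\bar y\|\le1+\|\bar y\|$ give

$$
\begin{aligned}
\phi(\|y\|)-\phi(\|\bar y\|)&\ge F'(\|\bar y\|^2)\big(2\langle\bar y,y-\bar y\rangle+\|y-\bar y\|^2\big)\\
&\ge2F'(\|\bar y\|^2)\langle\bar y,y-\bar y\rangle+g(b\|y-\bar y\|).
\end{aligned}
$$

Averaging over an active row removes the linear term:

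$$
v_i^{(s,h)}:=\sum_jA_{ij}^{(s,h)}g\big(b\|y_j^{(s)}-\bar y_i^{(s,h)}\|\big)\le\sum_jA_{ij}^{(s,h)}\phi(\|y_j^{(s)}\|)-\phi(\|\bar y_i^{(s,h)}\|).\tag{5}
$$

By (3), the bound on $\phi'$ and Jensen's inequality,

$$
\phi(\|y_i^{(s+1)}\|)\le\sum_h\lambda_{s,h}\phi(\|\bar y_i^{(s,h)}\|)+\tfrac12e^{2b}\delta_s.\tag{6}
$$

**Step 2: summing along the path.** Let $\mathcal F_s$ be the history through the draw of $h_s$, just before $z_s$ is drawn. Put $v_s=v^{(s,h_s)}_{z_{s+1}}$ if step $s$ is taken, and $v_s=0$ otherwise.

Evaluate $\phi(\|\cdot\|)$ along the sequence

$$
\bar y^{(s,h_s)}_{z_{s+1}},\quad y^{(s)}_{z_s},\quad \bar y^{(s-1,h_{s-1})}_{z_s},\quad\dots,
$$

frozen when the path stops. By (5), drawing $z_r$ raises its conditional mean by at least $v_r$. By (6), drawing $h_r$ lowers it by at most $e^{2b}\delta_r/2$. The values stay in $[0,e^{2b}/(2b)]$, so

$$
\mathbb E\Big[\sum_{r\le s}v_r\,\Big|\,\mathcal F_s\Big]\le K_b.\tag{7}
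$$

Let $S=\sum_sv_s$. We have $S^n\le n!\sum_{s_1\ge\dots\ge s_n}v_{s_1}\cdots v_{s_n}$. Applying (7) to the sums over $s_n,s_{n-1},\dots$ in turn gives $\mathbb ES^n\le n!K_b^n$. Hence

$$
\mathbb Ee^{cS}\le(1-cK_b)^{-1}\qquad(0\le c<1/K_b).\tag{8}
$$

**Step 3: the likelihood ratio.** Write $\Lambda=\log(d\mathbb P/d\mathbb Q)=\sum_s\ell_s$, where $\ell_s$ is the logarithm of the ratio $A/U$ at the entry used in step $s$. Let

$$
Z_s=\big\langle u^{(s,h_s)}_{z_{s+1}},\ y^{(s)}_{z_s}-\bar y^{(s,h_s)}_{z_{s+1}}\big\rangle.
$$

Both $\ell_s$ and $Z_s$ are set to zero after stopping. Then $\mathbb E[Z_s\mid\mathcal F_s]=0$, and the properties of $g$ give $\mathbb E[e^{cZ_s}\mid\mathcal F_s]\le1+c^2v_s$ for $|c|\le1$. By (4),

$$
\ell_s=Z_s+\log\mathbb E[e^{-Z_s}\mid\mathcal F_s]\le Z_s+v_s.
$$

Thus $\mathbb E\Lambda\le\mathbb ES\le K_b$, which is the first claim.

Set $a=1/(6K_b)$. Since $K_b\ge e$, we have $a\le1/2$, and so

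$$
\mathbb E[e^{2a\ell_s}\mid\mathcal F_s]\le e^{(4a^2+2a)v_s}\le e^{4av_s}.
$$

It follows that $\mathbb Ee^{2a\Lambda-4aS}\le1$. Cauchy–Schwarz and (8) give $\mathbb Ee^{a\Lambda}\le(\mathbb Ee^{4aS})^{1/2}\le\sqrt3$. Finally, Hölder's inequality under $\mathbb Q$ gives

$$
\mathbb P(E)=\mathbb E_{\mathbb Q}[e^\Lambda\mathbf 1_E]\le(\mathbb Ee^{a\Lambda})^{1/(1+a)}\,\mathbb Q(E)^{a/(1+a)}\le2\,\mathbb Q(E)^{1/(7K_b)}.\qquad\square
$$

### A.2 Proof of Theorem 4.1

Lemma A.1 with $b=\beta$ and every pair active proves the first two inequalities.

For the third, note that $\exp(-\sum_{r\ge s}\ell_r)$ is a mean-one $\mathbb P$-martingale as $s$ decreases. By Doob's inequality, the running sum of the $\ell_r$ stays above $-\log2$ with $\mathbb P$-probability at least $1/2$. By the second inequality of the theorem, this event has $\mathbb Q$-probability at least $q=4^{-7K}$. This holds for every starting token and depth.

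Restart the running sum whenever it falls to $-\log2$ or below. Since $|\ell_r|\le2\beta$, each segment contributes more than $-3\beta$ to $\Lambda$. The event $\Lambda\le-3\beta n$ therefore requires at least $n$ restarts. By the strong Markov property, its $\mathbb Q$-probability is at most $(1-q)^n$. Consequently,

$$
\mathbb Q(E)\le e^{3\beta n}\,\mathbb P(E)+e^{-qn}\qquad(n=0,1,\dots).
$$

The two laws have the same null sets, so assume $\mathbb P(E)>0$. Taking $n=\lfloor\log(1/\mathbb P(E))/(6\beta)\rfloor$ gives

$$
\mathbb Q(E)\le\mathbb P(E)^{1/2}+e^q\,\mathbb P(E)^\theta\le3\,\mathbb P(E)^\theta.\qquad\square
$$

## B Proof of Theorem 4.2

### B.1 Auxiliary results

We first remove $\Gamma$. Under A2(b), define the probability weights

$$
\tilde\lambda_{s,h}=\frac{\lambda_{s,h}\max\{1,\|W_V^{(s,h)}\|\}}{1+\delta_s}.
$$

Under A2(a), let $\tilde\lambda=\lambda$. In both cases the normalized states satisfy

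$$
Y^{(s+1)}=\sum_h\tilde\lambda_{s,h}A^{(s,h)}Y^{(s)}\tilde W^{(s,h)}\qquad\text{with }\|\tilde W^{(s,h)}\|\le1.\tag{9}
$$

Let $\tilde P$ and $\tilde\rho_j$ be built from $\tilde\lambda$ and the same attention matrices. Since $\lambda_{s,h}\le(1+\delta_s)\tilde\lambda_{s,h}$ and $\tilde\lambda_{s,0}\le\lambda_{s,0}$, we have $P^{(t)}\le e^\Gamma\tilde P^{(t)}$ entrywise and $\tilde\rho_j\le\rho_j$. It thus suffices to prove (1) for the tilded quantities, without the factor $e^\Gamma$. We drop the tildes until that is done. By (9), inequality (3) now holds with $\delta_s=0$.

Let $p_i(t)=1-P^{(t)}_{i1}$, so that $p(t+1)=B^{(t)}p(t)$. Token 1 attends only to itself, so the differences $y_i^{(s)}-y_1^{(s)}$ also satisfy (9). By induction,

$$
\|y_i^{(t)}-y_1^{(t)}\|\le2p_i(t).\tag{10}
$$

Let $\omega_i(t)$ be the largest difference between two admissible scores in row $i$ of any one head of layer $t$. For $h\ge1$ and $k\le i$,

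$$
\frac{e^{-\omega_i(t)}}i\le A^{(t,h)}_{ik}\le\frac{e^{\omega_i(t)}}i,\qquad\omega_i(t)\le\min\Big\{2\beta,\ 4\beta\max_{l\le i}p_l(t)\Big\}.\tag{11}
$$

Finally, put $\tau_0=1+31.5\,e^{2\beta}/\beta$, $x_i(t)=(i-1)\rho_2(t)$ and $\xi_i(t)=2^{\tau_0}x_i(t)$. Note that $x_i(t+1)\ge x_i(t)/2$.

**Lemma B.1.** *If $\xi_i(t)\le1$, then $p_i(t)\le1/(128\beta)$.*

*Proof.* For $t=0$ the hypothesis forces $i=1$, so let $t\ge1$. Under $\mathbb Q$, the process $x_{z_s}(s)$ is a nonnegative martingale as $s$ decreases. In particular, $\mathbb Q_{k,s}(z_0\ne1)\le x_k(s)$ for every $(k,s)$.

Put $\alpha=2^{-10.5e^{2\beta}/\beta}$. Lemma A.1 with $b=\beta$ and every pair active shows that $p_k(s)\le1/4$ whenever $x_k(s)\le\alpha$.

Now call $(k,s)$ active if $x_k(s)\le\alpha$. Replace each $y_l^{(s)}$ by $2(y_l^{(s)}-y_1^{(s)})$ and each $u$ by $u/2$. This preserves (3)–(4). By (10), the new vectors used by active rows have norm at most $1$. Lemma A.1 therefore applies with $b=\beta/2$ and $K_b=e^\beta/\beta$.

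If $z_0\ne1$, then $z_1\ne1$. The pair $(z_1,0)$ is then inactive, so the path is stopped. Stopping at $z_{s+1}$ requires $x_{z_{s+1}}(s+1)>\alpha/2$. By Doob's inequality, this has $\mathbb Q$-probability at most $2x_i(t)/\alpha\le2^{-21e^{2\beta}/\beta}$. Hence

$$
p_i(t)\le2\cdot2^{-3e^\beta}\le\frac1{128\beta},
$$

because $3e^\beta\ge8+\log_2\beta$ for $\beta\ge1$. $\square$

**Lemma B.2.** *For all $i$ and $t$, we have $p_i(t)\le\xi_i(t)$ and $\omega_i(t)\le2\beta\min\{1,\xi_i(t)\}$.*

*Proof.* Let $\psi(\xi)=(\xi-\xi^2/2)/(48\beta)$, which is increasing and concave on $[0,1]$. By (11), it suffices to show that

$$
p_i(t)\le\psi(\xi_i(t))\quad\text{whenever }\xi_i(t)\le1.
$$

We use induction on $t$. The cases $t=0$ and $i=1$ are immediate. If $1/2\le\xi_i(t+1)\le1$, the claim follows from Lemma B.1, since $\psi(1/2)=1/(128\beta)$.

If $\xi_i(t+1)<1/2$, then $\xi:=\xi_i(t)<1$. The numbers $\xi_k(t)$, $k\in[i]$, are equally spaced from $0$ to $\xi$. Their mean is $\xi/2$ and their mean square is at least $\xi^2/3$. The induction hypothesis and (11) give $\omega_i(t)\le\xi/12$. Thus, for $h\ge1$,

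$$
\sum_kA_{ik}^{(t,h)}p_k(t)\le e^{\xi/12}\,\frac{\xi(1-\xi/3)}{96\beta}\le\frac{\xi(1-\xi/4)}{96\beta}=\psi(\xi/2).
$$

The second inequality uses $1-\xi/3\le(1-\xi/4)(1-\xi/12)$. By concavity,

$$
p_i(t+1)\le(1-\lambda_t)\psi(\xi)+\lambda_t\psi(\xi/2)\le\psi\big((1-\lambda_t/2)\xi\big)=\psi(\xi_i(t+1)).\qquad\square
$$

We also need two elementary inequalities. For $\lambda\in[0,1]$ and $j\ge2$,

$$
1-\lambda+\lambda/j\ge(1-\lambda/2)^{\log_2j},\tag{12}
$$

because the right side is convex in $\lambda$ and the two sides agree at $0$ and $1$. For $a,a'\in(0,1]$,

$$
\Big|\log\frac{1-\lambda+\lambda a}{1-\lambda+\lambda a'}\Big|\le\lambda\Big|\log\frac a{a'}\Big|,\tag{13}
$$

because the derivative of $r\mapsto\log(1-\lambda+\lambda e^r)$ lies in $[0,\lambda]$ for $r\le0$.

### B.2 Proof of Theorem 4.2

**The bound (1).** Lemma B.2 covers $j=2$, so fix $j\ge3$. Let $G_i(t)=\sum_{k\ge j}P^{(t)}_{ik}$ and $f(i)=\binom{i-1}{j-1}$. Both vanish for $i<j$. The function $f$ is nondecreasing and satisfies

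$$
\frac1i\sum_{k\le i}f(k)=\frac{f(i)}j.\tag{14}
$$

Let $t_0$, possibly infinite, be the first time with $\rho_2(t_0)\le2^{-\tau_0}$. For $t\le t_0$, inequality (12) gives $\rho_j(t)\ge j^{-\tau_0-1}$, so (1) follows from $G_i(t)\le1$.

For $t\ge t_0$, put

$$
r_j(t)=\frac{\rho_j(t)}{\rho_j(t_0)},\qquad\Omega_t=2\beta\min\big\{1,\ 2je^{-(\sigma_t-\sigma_{t_0})/10}\big\}.
$$

We claim that for all $i$,

$$
G_i(t)\le f(i)\,r_j(t)\exp\Big(\sum_{t_0\le s<t}\lambda_s\Omega_s\Big).\tag{15}
$$

This holds at $t_0$. In the step from $t$ to $t+1$, only rows with $i\ge j$ and $f(i)r_j(t+1)<1$ need an argument. For such rows, we use $f(i)\ge((i-1)/(j-1))^{j-1}$, inequality (12) and $\log_2j\le\frac45(j-1)$ to get

$$
i-1\le j\,r_2(t+1)^{-4/5}\le2j\,r_2(t)^{-4/5}.
$$

Therefore $\xi_i(t)\le(i-1)r_2(t)\le2j\,r_2(t)^{1/5}$. Since $r_2(t)\le e^{-(\sigma_t-\sigma_{t_0})/2}$, Lemma B.2 gives $\omega_i(t)\le\Omega_t$. By (11), (14) and (13),

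$$
(B^{(t)}f)(i)\le\big(1-\lambda_t+\lambda_t\min\{1,e^{\Omega_t}/j\}\big)f(i)\le e^{\lambda_t\Omega_t}(1-\lambda_t+\lambda_t/j)f(i).
$$

As $G(t+1)=B^{(t)}G(t)$, this proves (15).

Since $\lambda_s\le1$, comparison of a left Riemann sum with its integral gives

$$
\sum_{s\ge t_0}\lambda_s\Omega_s\le2\beta\Big(1+\int_0^\infty\min\{1,2je^{-v/10}\}\,dv\Big)=2\beta\big(11+10\log(2j)\big)\le54\beta\log j.
$$

Hence $G_i(t)\le j^{\tau_0+1+54\beta}f(i)\rho_j(t)$. Because $e^{2\beta}/\beta\ge e^2\beta$, the exponent is at most $\tau$. This proves (1).

**The limit (2).** We return to the original mixing weights and fix $j\ge2$. The scores are unchanged and $\tilde\rho_2\le\rho_2$, so Lemma B.2 gives $\omega_i(t)=O(e^{-\sigma_t/2})$ for fixed $i$. Thus $\omega_i(t)\to0$ and $\sum_t\lambda_t\omega_i(t)<\infty$.

Put $q_i(t)=P^{(t)}_{ij}/\rho_j(t)$, which is bounded in $t$ by (1). Since $P^{(t)}_{jj}=\prod_{s<t}B^{(s)}_{jj}$, inequalities (11) and (13) show that $\log q_j(t)$ converges. Let $\kappa_j=\lim_tq_j(t)\in(0,\infty)$.

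For $i>j$, we induct on $i$. By (11),

$$
q_i(t+1)=\frac{(1-\lambda_t)q_i(t)+\frac{\lambda_t}i\sum_{k\le i}q_k(t)}{1-\lambda_t+\lambda_t/j}+O(\lambda_t\omega_i(t)).
$$

By (14), the vector $\kappa_jf$ is fixed by the main term. Put $e_k(t)=q_k(t)-\kappa_jf(k)$. The induction hypothesis gives $e_k(t)\to0$ for $k<i$, so

$$
|e_i(t+1)|\le\big(1-\lambda_t(1/j-1/i)\big)|e_i(t)|+\lambda_t\cdot o(1).
$$

Since $\sum_t\lambda_t=\infty$, it follows that $e_i(t)\to0$. $\square$

## C Proof of Theorem 4.3

Write $\sigma=\sigma_t$. The case $\sigma=0$ is trivial. The content-free prefix and causal chains agree until they enter $[n_0]$, and neither leaves that set. We may therefore compute $\mathbb Q(z_0\le n_0)$ with the causal chain.

We use the classical binomial representation of Cesàro averaging, which also appears in Chowdhury (2026). If $V$ is uniform on $[0,1]$, then $\mathrm{Bin}(n,V)$ is uniform on $\{0,\dots,n\}$. Successive binomial thinnings compose, so under $\mathbb Q$,

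$$
z_0-1\sim\mathrm{Bin}(i-1,\Pi),\qquad\Pi=\prod_{s<t}V_s.
$$

Here the $V_s$ are independent, uniform with probability $\lambda_s$ and equal to $1$ otherwise. For $a>-1$,

$$
\mathbb E(e^L\Pi)^a=e^{aL}\prod_{s<t}\Big(1-\frac{\lambda_sa}{1+a}\Big)\le\exp\Big(aL-\frac{\sigma a}{1+a}\Big).\tag{16}
$$

We have $\mathbb E[z_0-1\mid\Pi]\le i\Pi$ and $\mathbb E[1/z_0\mid\Pi]\le1/(i\Pi)$. Markov's inequality gives

$$
\mathbb Q(z_0>n_0\mid\Pi)\le\min\{1,e^L\Pi\},\qquad\mathbb Q(z_0\le n_0\mid\Pi)\le\min\{1,(e^L\Pi)^{-1}\}.
$$

Thus (16) bounds $\mathbb Q(z_0>n_0)$ for $a\in[0,1]$, and it bounds $\mathbb Q(z_0\le n_0)$ for $a\in(-1,0]$.

If $\sigma>L$, take $a=(\sigma-L)/(2\sigma)$. Since $a/(1+a)\ge a-a^2$, the exponent in (16) is at most $-(\sigma-L)^2/(4\sigma)\le-(\sqrt\sigma-\sqrt L)^2/4$.

If $\sigma\le L$, take $a=\sqrt{\sigma/L}-1$. The exponent then equals $-(\sqrt\sigma-\sqrt L)^2$.

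In both cases, Theorem 4.1 transfers the bound to $\mathbb P$. $\square$

## D Proof of Theorem 4.4

All constants below depend only on the widths and slopes. Let $\bar U$ be the average of the $H$ content-free attention matrices. Under head $h$, the jump from position $k$ is uniform on $\{0,\dots,w_h-1\}$ or geometric with ratio $e^{-m_h}$, conditioned to be at most $k-1$. Hence:

- the jumps have a uniformly bounded exponential moment;
- their mean $\mu(k)$ under $\bar U$ satisfies $\mu(k)\le\mu$ and $\sum_{k\ge1}(\mu-\mu(k))<\infty$;
- a jump from $k\ge2$ is nonzero with probability at least some $c>0$.

Let $\chi(i)$ be the expected number of $\bar U$-steps from $i$ to $1$, so that $(\bar U\chi)(i)=\chi(i)-1$ for $i\ge2$. The chain never moves to a later position, so its expected number of visits $n(i,k)$ to any $k\ge2$ is at most $1/c$. Summing the jumps gives

$$
i-1=\mu\chi(i)-\sum_{k\ge2}n(i,k)(\mu-\mu(k)).
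$$

Therefore

$$
i-1\le\mu\chi(i)\le i-1+c_3.\tag{17}
$$

Under $\mathbb Q$, the process

$$
\mathcal M_s=\mu\chi(z_s)+\mu\sum_{r=s}^{t-1}\lambda_r\mathbf 1\{z_{r+1}\ne1\}
$$

is a martingale as $s$ decreases. If the skip connection is drawn at step $s$, the increment $\Delta_s$ has size at most $\mu\lambda_s$. Otherwise, which has probability $\lambda_s$, its size is at most the jump plus $c_3+\mu$.

So for some $a_0>0$, the conditional mean of $\Delta_s^2e^{a_0|\Delta_s|}$ is at most $c_4\lambda_s$. The conditional mean of $e^{a\Delta_s}$ is then at most $e^{c_4a^2\lambda_s}$ for $|a|\le a_0$. Chernoff's bound gives

$$
\mathbb Q(|\mathcal M_0-\mathcal M_t|\ge x)\le2\exp\Big(-\frac{c_5x^2}{\sigma_t+x}\Big).
$$

By (17), we always have $\mathcal M_0-\mathcal M_t\le z_0-\zeta+c_3$. If $z_0\ge2$, every indicator equals $1$, and also $\mathcal M_0-\mathcal M_t\ge z_0-\zeta-c_3$. The event in the theorem therefore implies $|\mathcal M_0-\mathcal M_t|\ge x-c_3$.

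For $x\ge2c_3$, its $\mathbb Q$-probability is at most $2\exp(-c_5x^2/(4(\sigma_t+x)))$. Enlarging the prefactor covers $x<2c_3$. Theorem 4.1 completes the proof. $\square$

## E Proofs of Proposition 4.5 and Corollary 4.6

### E.1 Proof of Proposition 4.5

Take $W_V=1$ in every layer. Take $W_Q=W_K=\sqrt\beta$ in the first $T_\beta$ layers and $W_Q=W_K=0$ afterwards. Let $X_1^{(0)}=-1$ and $X_i^{(0)}=1$ for $i\ge2$. Then $X_i^{(t)}=1-2P^{(t)}_{i1}$.

Put $\pi_t=\max_{i\ge2}P^{(t)}_{i1}$. Suppose that $t<T_\beta$ and $\pi_t\le1/(6\beta)$. For $i\ge2$, the content score of token $i$ on itself exceeds its score on token 1 by

$$
\beta X_i^{(t)}(X_i^{(t)}+1)\ge\beta(2-6\pi_t)\ge2\beta-1.
$$

All three masks have $U_{i1}\le U_{ii}$, so $A^{(t)}_{i1}\le e^{1-2\beta}$. Hence $\pi_{t+1}\le\pi_t+e^{1-2\beta}$. Starting from $\pi_0=0$, induction gives $\pi_t\le te^{1-2\beta}\le1/(6\beta)$ for all $t\le T_\beta$. $\square$

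### E.2 Proof of Corollary 4.6

Here $K=e^{2\beta}/(2\beta)$. Theorem 4.3 with $n_0=1$, or Theorem 4.4 with $x=\mu t-N$, gives

$$
T^*\le T_0+O\big(\sqrt{KT_0}+K\big).
$$

For the lower bound, note that $\min_iP^{(t)}_{i1}$ is nondecreasing in $t$. The network of Proposition 4.5 satisfies $P^{(T_\beta+s)}=U^sP^{(T_\beta)}$, so

$$
P^{(T_\beta+s)}_{N1}\le(U^s)_{N1}+1/6.
$$

Apply the same two theorems to the network with zero query and key matrices, taking $\beta=1$. They show that $(U^s)_{N1}<1/3$ for $0\le s\le T_0-O(\sqrt{T_0})$. This inequality also holds trivially for $s=0$. Therefore

$$
T^*\ge\frac{e^{2\beta-1}}{6\beta}+\big(T_0-O(\sqrt{T_0})\big)_+.
$$

Both assertions follow from these upper and lower bounds. $\square$
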